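# A NONREFLEXIVE BANACH SPACE IN WHICH NONEXPANSIVE EQUATIONS WITH BOUNDED PICARD ITERATES ARE SOLVABLE IN EVERY EQUIVALENT NORM

Claude

*Autonomous unpublished manuscript*

**Introduction.** Let $X$ be a real Banach space and let $T:X\to X$ be nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$. To each $f$ in $X$ there correspond the equation

$$u-Tu=f \tag{1}$$

and, for a starting point $x_0$, the Picard iterates

$$x_{n+1}=Tx_n+f. \tag{2}$$

If (1) has a solution, the iterates are bounded. We say that the *Picard criterion* holds in $X$ if the converse is true for all such $T$ and $f$.

Browder and Petryshyn [4, Theorem 1] proved the criterion for uniformly convex spaces. Their model was Browder's theorem [3] that the same test is valid for power-bounded linear operators in reflexive spaces. A linear operator is power-bounded exactly when it is nonexpansive in some equivalent norm. The full nonlinear counterpart of the linear theorem is therefore the Picard criterion for *all* equivalent norms. The following facts are known.

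(a) In a reflexive space the criterion holds for all equivalent norms. This follows from the recent theorem [14] that a nonexpansive self-mapping of a nonempty bounded closed convex subset of a reflexive space has a fixed point.

(b) In a nonreflexive space with a Schauder basis it fails for some equivalent norm, even for linear $T$ (Fonf, Lin and Wojtaszczyk [9]).

(c) Certain nonreflexive spaces, among them $\ell_1$ and $c_0$, satisfy the criterion for specially chosen norms, since these norms have the fixed point property [13], [8], [18]. The fixed point theorem of [19] covers all equivalent norms on $c_0$, but only weakly compact convex sets.

Facts (a) and (b) suggest that the criterion for all equivalent norms characterizes reflexivity. We show that it does not. The main step, Theorem 2, is a fixed point theorem with no hypothesis of compactness, weak compactness or geometry of the norm. It assumes instead that $X$ is separable, that each linear operator on $X$ is a scalar plus a 2-summing operator, and that the domain of $T$ has interior points. Theorem 3 supplies a nonreflexive space to which it applies. All spaces below are real.

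**THEOREM 1.** *There is a separable Banach space $X$, containing $\ell_1$ and hence not reflexive, such that the following hold for every equivalent norm on $X$.*

(i) *If $T:X\to X$ is nonexpansive and $f,x_0\in X$, then Equation (1) has a solution if and only if the sequence (2) is bounded.*

(ii) *More generally, if $C\subset X$ is closed and convex with nonempty interior, every nonexpansive $T:C\to C$ with a bounded orbit has a fixed point. In particular, every nonexpansive self-mapping of the closed unit ball has a fixed point.*

PROOF OF THEOREM 1. Take the space of Theorem 3 below. Theorem 2 applies to it in every equivalent norm. If $\{T^nx_0\}$ is bounded and $r$ is large, then
$$B=\{z\in C:\limsup_n\|z-T^nx_0\|\le r\}$$
is nonempty, bounded, closed, convex and invariant under $T$. By Theorem 2 it contains a fixed point, which proves (ii). For (i), apply (ii) to $z\mapsto Tz+f$ on $C=X$. q.e.d.

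REMARK. No nonreflexive space satisfies (ii) for all equivalent norms once the condition on the interior is removed. Indeed, such a space has a nonreflexive closed subspace $C$ with a basis [15]. Fact (b) applies to $C$, and an equivalent norm on $C$ extends to one on the whole space.

Theorem 1 does not assert convergence of the iterates. In the norm of Theorem 3, let $\{e_k\}$ be an isometric copy of the unit basis of $\ell_1$, and put $Tz=\sum_k(1-\|z-e_k\|)^+e_{k+1}$. Since $\|e_j-e_k\|=2$ for $j\ne k$, at most one term is nonzero and $T$ is nonexpansive. Its orbit $\{e_k\}$ has no weakly convergent subsequence.

**DEFINITION 1.** *A linear operator $R$ is 2-summing if, for some $c$ and all finite families $\{v_i\}$,*
$$\Big(\sum\|Rv_i\|^2\Big)^{1/2}\le c\,\sup\Big\{\Big\|\sum t_iv_i\Big\|:\sum t_i^2\le1\Big\}.$$
*The least such $c$ is $\pi_2(R)$. An infinite-dimensional Banach space has property* (S) *if every bounded linear operator $L$ on it has the form $\lambda(L)I+R$, with $\lambda(L)$ a scalar and $R$ 2-summing.*

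We use the following standard facts [7]. The 2-summing operators form a Banach operator ideal. The identity of a $k$-dimensional space has $\pi_2=\sqrt k$, so $\lambda(L)$ is unique. Between Hilbert spaces, $\pi_2$ is the Hilbert–Schmidt norm. Each 2-summing $R$ factors through a Hilbert space as $R=ba$, with $\pi_2(a)\le\pi_2(R)$ and $\|b\|\le1$.

A *contraction* is a linear operator of norm at most 1. A family of points is *$r$-separated* if its mutual distances are at least $r$.

**LEMMA 1.** *Let $X$ have property* (S).

(i) *The functional $\lambda$ is linear and multiplicative, $|\lambda(L)|\le\|L\|$, and $\lambda$ is continuous on bounded sets for the strong operator topology.*

(ii) *There are $\eta>0$ and an integer $N_0$ with the following property. If $L_1,L_2$ are contractions with $|\lambda(L_1)|,|\lambda(L_2)|\le\eta$, then a $\frac18$-separated subset of the image of the unit ball under $L_2L_1$ has at most $N_0$ points.*

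(iii) *There are $\varepsilon>0$ and an integer $m\ge2$ with the following property. Suppose that $z_1,\dots,z_m$ are $\frac18$-separated and lie in a ball of radius 1, and that $L_{jk}$, $j<k$, are contractions with $\|L_{jk}(z_j-z_k)\|\le\frac1{32}$. Then $\lambda(L_{jk})\le1-\varepsilon$ for some $j<k$.*

*The same constants serve for every positive multiple of the norm.*

PROOF OF LEMMA 1. By the open mapping theorem there is $\kappa$ with $\pi_2(L-\lambda(L)I)\le\kappa\|L\|$ for all $L$.

(i) The 2-summing operators form a proper ideal. Hence $\lambda$ is a homomorphism and $L-\lambda(L)I$ is not invertible, which gives $|\lambda(L)|\le\|L\|$. If a bounded net $L_i$ tends strongly to $L$ and $\lambda(L_i)\to t$, then $L-tI$ is 2-summing, so $t=\lambda(L)$. This proves continuity.

(ii) Factor $R_i=L_i-\lambda(L_i)I=b_ia_i$ as above. Then $\|L_2L_1-R_2R_1\|\le3\eta$. The operator $a_2b_1$ has Hilbert–Schmidt norm at most $\kappa$, so it lies within $\kappa/\sqrt r$ of an operator of rank at most $r$. Choose $\eta$ and $r$ with $3\eta+\kappa^2/\sqrt r\le\frac1{32}$. Then $L_2L_1$ lies within $\frac1{32}$ of an operator of rank at most $r$. A $\frac18$-separated set as in the statement thus gives a $\frac1{16}$-separated set in a ball of radius 2 of dimension at most $r$. By comparison of volumes we may take $N_0=65^r$.

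(iii) Suppose that for each $m$ the assertion fails with $\varepsilon=1/m$. Let $\widehat X$ be the ultrapower of $X$ along a free ultrafilter on the integers $m$. Consider the operators on $\widehat X$ induced by sequences of contractions $L_m$ with $\lambda(L_m)\to1$, and let $\mathcal T$ be the norm closure of this set. Then $\mathcal T$ is a closed convex semigroup of contractions. The inequality of Definition 1 passes to ultrapowers, so $\pi_2(I-L)\le\kappa$ for $L\in\mathcal T$. The counterexamples, translated to the unit ball, give an infinite bounded $\frac18$-separated sequence $\{z_j\}$ in $\widehat X$ and operators $L_{jk}\in\mathcal T$ with $\|L_{jk}(z_j-z_k)\|\le\frac1{32}$.

For $L\in\mathcal T$, the means $A_n=(L+\dots+L^n)/n$ belong to $\mathcal T$, and $I-A_n$ tends pointwise to the identity on the range of $I-L$. This range therefore has dimension at most $\kappa^2$. It meets $\ker(I-L)$ only in $0$, so it is a complement of that kernel. Thus $A_n$ converges in norm to a projection onto $\ker(I-L)$, which belongs to $\mathcal T$.

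Let $P$ be the projection obtained from an $L$ for which $I-L$ has the largest possible rank. For any $L\in\mathcal T$, the fixed space of $PLP\in\mathcal T$ is contained in $P\widehat X$, and by maximality it equals $P\widehat X$. Hence $\|Lz\|\ge\|PLz\|=\|z\|$ for $z\in P\widehat X$. As $I-P$ has finite rank, there are $j<k$ with $\|(I-P)(z_j-z_k)\|<\frac1{32}$. Then $\|L_{jk}(z_j-z_k)\|>\frac18-\frac2{32}$, a contradiction.

The last assertion holds because dilations commute with linear operators. q.e.d.

**LEMMA 2.** *Let $X$ be separable, let $C\subset X$ be closed and convex with nonempty interior, and let $T:C\to C$ be nonexpansive. On any bounded subset of $C$, $T$ is a uniform limit of nonexpansive mappings $\widetilde T$, each of which maps an open convex neighborhood of $C$ into $C$ and has a Gâteaux derivative $\widetilde T'(z)$ strongly continuous in $z$.*

PROOF OF LEMMA 2. Let $C$ contain the closed ball with center $c$ and radius $2r$. Choose vectors $v_i$ with dense span and $\sum\|v_i\|\le r$. Let $\xi=c+\sum t_iv_i$, where the $t_i$ are independent random variables with a smooth density supported in $[-1,1]$. For $0<s<1$ and $\operatorname{dist}(z,C)<sr$, put
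$$\widetilde Tz=\mathbb E\,T\big((1-s)z+s\xi\big).$$
This mapping is well defined, nonexpansive and $C$-valued. It tends to $T$ uniformly on bounded subsets of $C$ as $s\to0$.

A translation of $z$ along the span of finitely many $v_i$ can be transferred to the densities. So the derivatives in these directions exist, are linear in the direction, and are continuous in $z$. Since $\widetilde T$ is Lipschitzian and these directions are dense, the same holds for all directions. q.e.d.

Recall that the chain rule is valid for Lipschitzian Gâteaux differentiable mappings.

**THEOREM 2.** *Let $X$ be a separable Banach space with property* (S)*, let $C\subset X$ be closed and convex with nonempty interior, and let $T:C\to C$ be nonexpansive. Then $T$ has a fixed point in every nonempty bounded closed convex set $B\subset C$ with $T(B)\subset B$.*

PROOF OF THEOREM 2. Suppose that $B$ contains no fixed point. We shall build from $T$ a random mapping $G$ and a random point $Z_0$. With high probability, Lemma 1(ii) will apply to the derivative of $G$ at $Z_0$. Yet with a fixed positive probability, this derivative will keep more than $N_0$ vectors apart.

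Take $\eta,N_0,\varepsilon,m$ from Lemma 1, with $\varepsilon<1$. Put $\varepsilon_1=\varepsilon/\binom m2$ and $N=16N_0+1$, and fix $M$ with $(1-\varepsilon_1)^M\le\eta/100$. Let $\alpha>0$ be sufficiently small in terms of $N$, and put $\delta=\alpha^{N+1}$. All constants implied by $O(\cdot)$ are absolute.

*Step 1. A point almost nearest to the approximate fixed points.* Put
$$S=\tfrac12(I+T),\qquad B_k=S^k(B),\qquad\rho_k=\sup_{q\in B_k}\|q-Sq\|.$$
The sets $B_k$ decrease. By Ishikawa's theorem [11], in the uniform form $\rho_k\le\operatorname{diam}(B)/\sqrt{\pi k}$ of [6], we have $\rho_k\to0$. The functions $d_k(z)=\operatorname{dist}(z,B_k)$ increase to a finite 1-Lipschitzian function $d$. Since $\|z-Sz\|\le2d_k(z)+\rho_k$, the function $d$ is positive on $B$.

There is $y\in B$ such that $d(z)>(1-\delta)d(y)$ whenever $z\in B$ and $\|z-y\|\le2d(y)$. Otherwise there would be a sequence in $B$ with $d(y_{k+1})\le(1-\delta)d(y_k)$ and $\|y_{k+1}-y_k\|\le2d(y_k)$, and it would converge to a zero of $d$. Multiplying the norm by a constant, we assume that $d(y)=1$.

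Choose $p_k\in B_k$ with $\|y-p_k\|\to1$, and let
$$B^*=\{z\in B:\limsup_k\|z-p_k\|\le1\}.$$
This set is convex, is invariant under $S$, contains $y$, and lies within distance 2 of $y$. So $d>1-\delta$ on $B^*$. Hence, for each compact $Q\subset B^*$,

$$d_k>1-\delta\ \text{ on }Q\quad\text{for all large }k. \tag{3}$$

Let $F$ be any mapping formed from $I$ and $S$ by compositions and convex combinations. Then $F$ is nonexpansive and leaves $B$ and $B^*$ invariant. By induction on its formation,

$$\|Fq-q\|\le c_F\,\rho_k\qquad(q\in B_k), \tag{4}$$

where $c_F$ does not depend on the coefficients of the convex combinations.

*Step 2. The mapping $G$.* Let $\theta=(\theta_1,\dots,\theta_{2M})$ have independent coordinates, each uniformly distributed on the set of triples $(j,j',t)$ with $1\le j<j'\le m$ and $0\le t\le1$. Put $G_0=I$, and suppose that $G_{i-1}$, depending on $\theta_1,\dots,\theta_{i-1}$, has been defined.

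As $\theta$ varies, $G_{i-1}y$ ranges over a compact subset of $B^*$. By (3) we can choose successively integers $k(i,1)<\dots<k(i,m)$ such that, for all $\theta$,

$$d_{k(i,j')}\big(S^{k(i,j)}G_{i-1}y\big)>1-\delta\qquad(j<j'). \tag{5}$$

Then choose $k(i)$ with $k(i,m)\rho_{k(i)}\le\delta$. For $\theta_i=(j,j',t)$ put
$$F_i=S^{k(i)}\circ\big((1-t)S^{k(i,j)}+tS^{k(i,j')}\big),\qquad G_i=F_i\circ G_{i-1}.$$
Let $G=G_{2M}$.

*Step 3. The point $Z_0$.* Let $a=(a_1,\dots,a_N)$ be uniformly distributed on $\prod_l[0,\alpha^l]$, independently of $\theta$. Write $h_t(z)=ty+(1-t)z$. We define
$$\Phi_1=G\circ h_{1/4},\qquad\Phi_{l+1}=\Phi_l\circ S^{n_l}\circ h_{a_l},\qquad w_l=\tfrac34\prod_{j<l}(1-a_j),$$
so that $\Phi_l$ is $w_l$-Lipschitzian. The integer $n_l$ is chosen after $\Phi_l$, and so large that for all $\theta$ and $a$,

$$d_{n_l}(\Phi_ly)>1-\delta,\qquad\|\Phi_lq-q\|\le(1-w_l)\|y-q\|+\delta\quad(q\in B_{n_l}). \tag{6}$$

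The first condition can be met by (3). The second can be met by (4) and repeated use of

$$\|Fh_t(z)-q\|\le t\|y-q\|+(1-t)\|z-q\|+\|Fq-q\|. \tag{7}$$

Finally let $p=p_k$, with $k$ so large that $\|y-p\|\le1+\delta$ and that, for all $\theta$, each of the mappings $S^{n_l}$ and $S^{k(i,j)}G_{i-1}$ moves $p$ by at most $\delta/N$. Put
$$Z_{N+1}=p,\qquad Z_l=S^{n_l}h_{a_l}(Z_{l+1})\quad(1\le l\le N),\qquad Z_0=h_{1/4}(Z_1),\qquad Y=GZ_0.$$
For $1\le l\le N$ we have $Z_l\in B_{n_l}$ and $Y=\Phi_lZ_l$. By (7), $\|Z_l-p\|\le a_l+O(\alpha^{l+1})$, and so

$$\|y-Z_l\|\le1+a_l+O(\alpha^{l+1}). \tag{8}$$

Comparing $Y$ with $\Phi_ly$ and with $Z_l$, we get from (6)
$$1-\delta-w_l\|y-Z_l\|\le d_{n_l}(Y)\le(1-w_l)\|y-Z_l\|+\delta.$$
Consequently

$$1-w_l-a_l-O(\alpha^{l+1})\le d_{n_l}(Y)\le(1-w_l)(1+a_l)+O(\alpha^{l+1}). \tag{9}$$

Next, $\|Z_0-y\|\le\frac34+O(\alpha)$ and $\|Z_0-p\|\le\frac14+O(\alpha)$. Consider the points $z_{ij}=S^{k(i,j)}G_{i-1}Z_0\in B_{k(i,j)}$. They satisfy, for $j<j'$,

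$$\begin{gathered}\max_k\|z_{ik}-p\|\le\tfrac14+O(\alpha),\qquad\|z_{ij}-z_{ij'}\|\ge\tfrac14-O(\alpha),\\ \|S^{k(i)}z_{ij}-S^{k(i)}z_{ij'}\|=O(\alpha).\end{gathered} \tag{10}$$

The first estimate follows from the choice of $p$. The second follows from (5), since
$$\|z_{ij}-z_{ij'}\|\ge d_{k(i,j')}(z_{ij})\ge1-\delta-\|Z_0-y\|.$$
In the third, the two points lie at most $k(i,m)$ steps apart on one orbit of $S$ inside $B_{k(i)}$.

*Step 4. The scalar parts of the derivatives are small.* We now fix $y$, $p$, all the integers chosen, and the functions $d_k$. In the definitions of $S,F_i,G_i,Z_l,Y,z_{ij}$ we replace $T$ by a mapping $\widetilde T$ from Lemma 2, keeping the same notation. Each point occurring in (8)–(10) is formed by a bounded number of applications of $T$ at points of $B$, and by nonexpansiveness the errors at most add. If $\widetilde T$ is close enough to $T$ on $B$, each such point therefore moves by at most $\delta$, uniformly in $(\theta,a)$. Thus (8)–(10) remain true.

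By Lemma 1(i), $\lambda(S'(z))=\frac12\big(1+\lambda(\widetilde T'(z))\big)$ lies in $[0,1]$. The same then holds for the derivative of any mapping formed from $S$ by compositions and convex combinations.

Fix $a$ and $\theta_1,\dots,\theta_{i-1}$. For $j<j'$, the strong integral
$$L_{jj'}=\int_0^1(S^{k(i)})'\big((1-t)z_{ij}+tz_{ij'}\big)\,dt$$
is a contraction which sends $z_{ij}-z_{ij'}$ to $S^{k(i)}z_{ij}-S^{k(i)}z_{ij'}$. By (10) and Lemma 1(iii), the average of $\lambda(L_{jj'})$ over all pairs is at most $1-\varepsilon_1$.

By Lemma 1(i), $\lambda$ commutes with the integral. By the chain rule and multiplicativity, $\lambda\big(F_i'(G_{i-1}Z_0)\big)$ is at most the value of $\lambda$ on the integrand at $(j,j',t)=\theta_i$. Hence
$$\mathbb E\Big[\lambda\big(F_i'(G_{i-1}Z_0)\big)\ \Big|\ a,\theta_1,\dots,\theta_{i-1}\Big]\le1-\varepsilon_1.$$

Write $G'(Z_0)=L_2L_1$, where $L_1$ is the product of the factors $F_i'(G_{i-1}Z_0)$ with $i\le M$, and $L_2$ is the product of the others. Successive conditioning gives $\mathbb E\lambda(L_1),\,\mathbb E\lambda(L_2)\le\eta/100$. By Markov's inequality and Lemma 1(ii), outside an event of probability at most $\frac1{50}$,

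$$\text{the image of the unit ball under }G'(Z_0)\text{ has no }\tfrac18\text{-separated subset of more than }N_0\text{ points.} \tag{11}$$

*Step 5. The derivative keeps many vectors apart.* Write $\partial_l=\partial/\partial a_l$. The chain rule gives
$$\|\partial_lZ_0\|\le\tfrac34\|y-Z_{l+1}\|\le\tfrac34+O(\alpha)\le1.$$
So the vectors $u_l=\partial_lY=G'(Z_0)\partial_lZ_0$ lie in the image considered in (11).

The functions $\psi_l=d_{n_l}(Y)$ are continuous in $(\theta,a)$ and Lipschitzian in $a$. By Rademacher's theorem they are almost surely differentiable in $a$. Since $d_{n_l}$ is 1-Lipschitzian, almost surely

$$|\partial_j\psi_l|\le\tfrac34+O(\alpha),\qquad|\partial_j\psi_l-\partial_l\psi_l|\le\|u_j-u_l\|. \tag{12}$$

Let $j<l$. As $a_j$ runs from $0$ to $\alpha^j$, the quantity $1-w_l$ increases by at least $\alpha^j(\frac34-O(\alpha))$. By (9), $\psi_l=1-w_l+O(\alpha^{j+1})$. Hence $\mathbb E\,\partial_j\psi_l\ge\frac34-O(\alpha)$. This is within $O(\alpha)$ of the pointwise upper bound in (12). By Markov's inequality, outside an event of probability $O(N^2\alpha)$,

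$$\partial_j\psi_l\ge\tfrac58\qquad\text{for all }j<l. \tag{13}$$

On the other hand, $w_l$ does not depend on $a_l$. Use the upper bound in (9) at $a_l=\alpha^l$ and the lower bound at $a_l=0$. This gives
$$\mathbb E\,\partial_l\psi_l\le\tfrac14+O(\alpha)\le\tfrac5{16}.$$
As $\partial_l\psi_l\ge-1$, each $l$ belongs to the random set $J=\{l:\partial_l\psi_l\le\frac12\}$ with probability at least $\frac18$. Thus $\mathbb E|J|\ge N/8$, and $|J|\ge N/16>N_0$ with probability at least $\frac1{16}$.

For small $\alpha$ we have $\frac1{16}>\frac1{50}+O(N^2\alpha)$. So for some $(\theta,a)$ the statements (11), (12), (13) and $|J|>N_0$ hold together. By (12) and (13), the vectors $u_l$, $l\in J$, are $\frac18$-separated. This contradicts (11). q.e.d.

REMARK. Step 1 is a form of Ekeland's principle. It takes the place of the Goebel–Karlovitz lemma, which needs a weakly compact minimal invariant set. The use of almost exact triangle inequalities along approximate fixed points goes back to Maurey; see [10] for his argument and for that lemma. The theorem of [14] is not used.

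It remains to construct a nonreflexive space with property (S). The scalar-plus-compact space of Argyros and Haydon [1] cannot serve, by (b), since it is nonreflexive and has a basis. We follow Pisier's method [16] of repeated amalgamation along Euclidean subspaces of $L_1$, which rests on a construction of Kisliakov. We apply it to two spaces at once, while preserving a bilinear form between them.

Finite sets $\Omega$ carry the uniform probability, and $\langle\cdot,\cdot\rangle$ is the inner product of $L_2(\Omega)$. A subspace of $L_2(\Omega)$ is *$c$-Euclidean* if $\|e\|_2\le c\|e\|_1$ on it. Let $\Delta_n=\{-1,1\}^n$, with coordinate functions $r_1,\dots,r_n$. Let $H_n$ be their span with the $L_2$ norm, and let $P_n$ be the orthogonal projection onto $H_n$. We use Khintchine's inequalities
$$\|h\|_4\le3^{1/4}\|h\|_2,\qquad\|h\|_2\le\sqrt3\,\|h\|_1\qquad(h\in H_n),$$
and their consequence that $H_n\otimes H_n$ is 3-Euclidean in $L_2(\Delta_n\times\Delta_n)$.

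**LEMMA 3.** *There is an absolute constant $K\ge4$ with the following property. Let $U_0,U_1,U_2$ be mutually orthogonal subspaces of $L_2(\Omega)$, of total dimension at most $|\Omega|/2$, such that $U_0+U_1$ and $U_0+U_2$ are 4-Euclidean. Then there is an orthogonal decomposition $L_2(\Omega)=U_0\oplus A_1\oplus A_2$ with $A_i\supset U_i$ and $U_0+A_i$ $K$-Euclidean for $i=1,2$.*

PROOF OF LEMMA 3. We use the volume ratio theorem of Szarek and Tomczak-Jaegermann, which extends a theorem of Kashin [17, Chapter 6]. Suppose that the unit ball of a norm $|\cdot|$ on a $k$-dimensional Euclidean space contains the Euclidean unit ball and has at most $v^k$ times its volume. The theorem says that the space is then the orthogonal sum of two subspaces on which $\|e\|_2\le c|e|$, where $c$ depends only on $v$.

Let $\nu=|\Omega|$, $U=U_0+U_1+U_2$ and $k=\dim U^\perp\ge\nu/2$. The unit ball of $L_1(\Omega)$ has volume $(2\nu)^\nu/\nu!\le6^\nu$. It contains the unit ball of $L_2(\Omega)$, which has volume at least $2^\nu$. By the usual packing argument, it is covered by $9^\nu\le81^k$ translates of the latter.

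The orthogonal projection of the $L_1$ ball onto $U^\perp$ is the unit ball of the norm $|e|=\operatorname{dist}_{L_1}(e,U)$. So the theorem applies with $v=81$ and gives $U^\perp=E_1\oplus E_2$. For $u\in U_0+U_i$ and $e\in E_i$,
$$\|e\|_2\le c\|u+e\|_1,\qquad\|u\|_2\le4\|u\|_1\le4(1+c)\|u+e\|_1.$$
Take $A_i=U_i+E_i$ and $K=4+5c$. q.e.d.

**DEFINITION 2.** *Let $\Lambda=1+32(1+K)$. A finite-dimensional normed space $V$ has the lifting property if every operator $a:V\to H_n$, for every $n$, equals $P_ng$ for some $g:V\to L_\infty(\Delta_n)$ with $\|g\|\le\Lambda\|a\|$.*

**LEMMA 4.** *Let $V$ have the lifting property.*

(i) *Let $E\subset L_2(\Omega)$ be $K$-Euclidean, and let $u:E\to V$ be linear with $\|ue\|\le\|e\|_1/\Lambda$. Then*
$$V_u=\big(V\oplus_1L_1(\Omega)\big)\big/\{(ue,-e):e\in E\}$$
*contains $V$ isometrically and has the lifting property. In particular, so does $V\oplus_1L_1(\Omega)$.*

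(ii) *For each $a:V\to H_n$ there is an operator $\psi:V\to L_2(\Delta_n)$, with range orthogonal to $H_n$ and to the constants, such that $\|\psi\|\le\frac12\|a\|$ and $\|a+\psi:V\to L_\infty(\Delta_n)\|\le2\Lambda^2\|a\|$.*

PROOF OF LEMMA 4. (i) The embedding is isometric because $\|v\|\le\|v+ue\|+\|e\|_1$.

First consider an operator $a:L_1(\Omega)\to H_n$ of norm at most 1 which vanishes on $E$. It has a kernel $a(\omega,t)$, where each $a(\omega,\cdot)$ lies in the unit ball of $H_n$ and each $a(\cdot,t)$ is orthogonal to $E$. Let $s=4(1+K)$, and write $a=a'+a''$ with $a'=a1_{\{|a|\le s\}}$. Then
$$\|a''(\omega,\cdot)\|_2\le\|a(\omega,\cdot)\|_4^2/s\le2/s.$$
For each $t$, consider the functional $e\mapsto\langle e,a'(\cdot,t)\rangle=-\langle e,a''(\cdot,t)\rangle$ on $E\subset L_1(\Omega)$. By the Hahn–Banach theorem it is represented by a function $c(\cdot,t)$ with
$$\|c(\cdot,t)\|_\infty\le\min\{s,\ K\|a''(\cdot,t)\|_2\}.$$
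The kernel $g=a'-c$ defines an operator $L_1(\Omega)\to L_\infty(\Delta_n)$ of norm at most $2s$ which vanishes on $E$. Moreover $\|(a-g)(\omega,\cdot)\|_2\le2(1+K)/s=\frac12$, so $\|a-P_ng\|\le\frac12$. Repeat the argument with $a-P_ng$, and sum the resulting series. We find that $a$ has a lifting of norm at most $4s=16(1+K)$ which vanishes on $E$.

Now let $a:V_u\to H_n$ have norm at most 1. Its components $a_0$ on $V$ and $a_1$ on $L_1(\Omega)$ satisfy $a_1|_E=a_0u$. Lift $a_0$ to $g_0$ with $\|g_0\|\le\Lambda$. By the Hahn–Banach theorem, applied at each point of $\Delta_n$, the operator $g_0u$ extends to $g':L_1(\Omega)\to L_\infty(\Delta_n)$ with $\|g'\|\le1$. The operator $a_1-P_ng'$ vanishes on $E$ and has norm at most 2. So it has a lifting $g''$ which vanishes on $E$, with $\|g''\|\le32(1+K)$. The pair $(g_0,g'+g'')$ defines a lifting of $a$ on $V_u$ of norm at most $\Lambda$.

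(ii) Take a lifting of $a$ of norm at most $\Lambda\|a\|$, and pass to its odd part on $\Delta_n$. With $\sigma=1/(2\Lambda)$, convolve it with the probability density $\prod_i(1+\sigma r_i)$ and divide by $\sigma$. This multiplies the Walsh coefficients of degree $k$ by $\sigma^{k-1}$. The result has the form $a+\psi$, has norm at most $2\Lambda^2\|a\|$ into $L_\infty$, and satisfies $\|\psi\|\le\sigma^2\Lambda\|a\|\le\frac12\|a\|$. q.e.d.

**DEFINITION 3.** *A system is a triple $(V,W,\beta)$, where $V$ and $W$ have the lifting property and $\beta$ is a bilinear form on $V\times W$ of norm at most 1. An extension is a system whose spaces contain $V$ and $W$ isometrically and whose form extends $\beta$. For operators $x:H_n\to V$ and $y:H_n\to W$, put*
$$[x,y]=\sum_ixr_i\otimes yr_i,\qquad\mu(x,y)=\big(\beta(xr_i,yr_j)\big)_{i,j}.$$

We write $\|\cdot\|_\wedge$ for the projective tensor norm. It does not increase on passing to an extension.

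**LEMMA 5.** *There is an absolute constant $c_1$ such that, if $\mu(x,y)=0$ in a system, then $\|[x,y]\|_\wedge\le c_1\|x\|\|y\|$ in some extension.*

PROOF OF LEMMA 5. Suppose first that $\|x\|,\|y\|\le2$ and that $\overline V=V/xH_n$ and $\overline W=W/yH_n$ have the lifting property. Since $\mu(x,y)=0$, the formulas
$$\langle a_0w,h\rangle=\beta(xh,w),\qquad\langle b_0v,h\rangle=\beta(v,yh)$$
define operators $a_0:\overline W\to H_n$ and $b_0:\overline V\to H_n$ of norm at most 2.

Let $\nu=1+\dim V+\dim W$. Given $a_k$ and $b_k$, let $\psi_k$ and $\chi_k$ be the operators associated with them by Lemma 4(ii). Choose a linear isometry $\iota_k$ of the sum of the ranges of $\psi_k$ and $\chi_k$, with the $L_2$ norm, into $H_\nu$. Put
$$a_{k+1}=\iota_k\psi_k,\qquad b_{k+1}=-\iota_k\chi_k.$$
Then $\|a_k\|,\|b_k\|\le2^{1-k}$. Stop at an index $s\ge1$ with $2^{1-s}\sqrt\nu\le1$, and put $\psi_s=\chi_s=0$.

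Let $\Omega=\Delta_n\times(\Delta_\nu)^s$, with factors numbered $0,\dots,s$. Regard the values of $a_k,b_k,\psi_k,\chi_k$ as functions of the $k$th factor. The operators
$$g_1=\sum_{k=0}^s(a_k+\psi_k),\qquad g_2=\sum_{k=0}^s(b_k+\chi_k)$$
have norm at most $8\Lambda^2+1\le9\Lambda^2$ into $L_\infty(\Omega)$. We regard them as operators on $W$ and $V$, so that $g_1y=0$ and $g_2x=0$.

Let $U_0=H_n$ on the factor numbered 0, and let $U_1=(g_1-a_0)W$ and $U_2=(g_2-b_0)V$. Both $U_1$ and $U_2$ are orthogonal to $U_0$. They are orthogonal to each other, since
$$\langle(g_1-a_0)w,(g_2-b_0)v\rangle=\sum_{k=0}^{s-1}\big(\langle\psi_kw,\chi_kv\rangle+\langle a_{k+1}w,b_{k+1}v\rangle\big)=0.$$

Let $e\in U_0+U_1$, and let $e'$ be its orthogonal projection on the span of all coordinate functions of $\Omega$. Since $\|\psi_kw\|_2=\|a_{k+1}w\|_2$ for $k<s$, we have $\|e-e'\|_2\le\|e'\|_2$. Also $\|e'\|_2^2=\langle e,e'\rangle\le3^{1/4}\|e\|_{4/3}\|e'\|_2$. Hence
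$$\|e\|_2^2\le2\|e'\|_2^2\le2\sqrt3\,\|e\|_{4/3}^2\le2\sqrt3\,\|e\|_1\|e\|_2.$$
So $U_0+U_1$ is 4-Euclidean, and likewise $U_0+U_2$. The total dimension is at most $n+\nu\le|\Omega|/2$. Lemma 3 now gives $L_2(\Omega)=H_n\oplus A_1\oplus A_2$.

Put $\zeta=1/(9\Lambda^2)$. For $h\in H_n$ and $e_i\in A_i$, define
$$u(h+e_2)=\zeta xh,\qquad u'(h+e_1)=\zeta yh.$$
As $2\zeta K\le1/\Lambda$, Lemma 4(i) applies to $V_u$ and $W_{u'}$. On $(V\oplus_1L_1(\Omega))\times(W\oplus_1L_1(\Omega))$ consider the form
$$\beta'\big((v,\varphi),(w,\varphi')\big)=\beta(v,w)+\zeta\langle\varphi,g_1w\rangle+\zeta\langle g_2v,\varphi'\rangle.$$
It has norm at most 1. It vanishes when $(v,\varphi)=(\zeta xh,-h-e_2)$, because $g_1w\in a_0w+A_1$ and $g_2x=0$. By symmetry it vanishes when $(w,\varphi')=(\zeta yh,-h-e_1)$. Thus $(V_u,W_{u'},\beta')$ is an extension.

The tensor $\sum e\otimes e$, summed over an orthonormal basis of $L_2(\Omega)$, does not depend on the basis. The basis of normalized indicators of points shows that its projective norm in $L_1(\Omega)\otimes L_1(\Omega)$ is at most 1. Now take a basis adapted to $H_n\oplus A_1\oplus A_2$. Since $A_2$ is mapped to zero in $V_u$ and $A_1$ is mapped to zero in $W_{u'}$, the image of the tensor in $V_u\otimes W_{u'}$ is $\zeta^2[x,y]$. Hence $\|[x,y]\|_\wedge\le\zeta^{-2}$.

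In the general case we may assume that $\|x\|=\|y\|=1/(2\Lambda)$. Pass to $V\oplus_1L_1(\Delta_n)$ and $W\oplus_1L_1(\Delta_n)$, extending $\beta$ by zero, and let $\iota:H_n\to L_1(\Delta_n)$ be the inclusion. The four pairs $(x\pm\iota,y\pm\iota)$ have zero matrices and norms at most 2, and the average of their tensors is $[x,y]$. The quotient by the range of $x\pm\iota$ is $V_{\mp x}$, formed with $E=H_n$. It has the lifting property by Lemma 4(i), and the same applies to $y\pm\iota$.

These quotients keep the lifting property under the extensions constructed above. Indeed, if $F\subset V$ has quotient map $q$, then $V_u/F=(V/F)_{qu}$ isometrically. We may therefore apply the first case to the four pairs in succession, and take $c_1=4\Lambda^2\zeta^{-2}$. q.e.d.

**LEMMA 6.** *There is an absolute constant $c_2$ such that, if $\mu(x,y)$ has trace zero in a system, then $\|[x,y]\|_\wedge\le c_2\|x\|\|y\|$ in some extension.*

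PROOF OF LEMMA 6. The halving argument below is of the kind used by Kalton [12] for quasilinear functionals. Assume that $\|x\|=\|y\|=1$ and, by adjoining zero vectors, that $n\ge2$ is a power of 2. Write $\mu=\mu(x,y)$, and let $|\cdot|$ denote the Hilbert–Schmidt norm. Lift the operator $v\mapsto\sum_j\beta(v,yr_j)r_j$ to $g:V\to L_\infty(\Delta_n)$ with $\|g\|\le\Lambda$. Then
$$|\mu|^2\le\mathbb E_t\sum_i|(gxr_i)(t)|^2\le\Lambda^2.$$

Any $n\times n$ matrix $\mu'$ can be realized on new summands. If $|\mu'|\le\frac13$, the functional $r_i\otimes r_j\mapsto\mu'_{ij}$ has norm at most 1 on $H_n\otimes H_n\subset L_1(\Delta_n\times\Delta_n)$. A Hahn–Banach extension of it is a bilinear form of norm at most 1 on $L_1(\Delta_n)\times L_1(\Delta_n)$. Adjoin $L_1(\Delta_n)$ as an $\ell_1$-summand to both $V$ and $W$, and take the direct sum of $\beta$ and this form. By scaling, every $\mu'$ equals $\mu(x',y')$ for a pair with values in such new summands and with $\|x'\|,\|y'\|\le(3|\mu'|)^{1/2}$.

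Let $\mathcal O$ consist of the $n^2$ orthogonal matrices which are tensor products of $\log_2n$ factors taken from
$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
For $J\subset\mathcal O$ put $\mu_J=\sum_{o\in J}o^{\mathsf T}\mu o$. A direct computation for $n=2$, followed by tensor products, gives $\mu_{\mathcal O}=n(\operatorname{tr}\mu)I=0$.

A set $J$ of even cardinality $\#J$ can be split into equal halves $J',J''$ with
$$|\mu_{J'}-\mu_{J''}|\le2\Lambda(\#J/2)^{1/2}.$$
To see this, pair the elements of $J$, divide each pair at random, and compute the mean square. Starting from $\mathcal O$, split in this way down to singletons. By induction, every set $J$ of the resulting binary tree satisfies $|\mu_J|\le4\Lambda(\#J)^{1/2}$.

Realize each $\mu_J$ by a pair $(x_J,y_J)$ on its own new summands, using the zero pair for $J=\mathcal O$. Put $\tau_J=[x_J,y_J]$. For a set $J$ with halves $J',J''$, and signs $\sigma,\sigma'$, the pair
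$$(x_J+\sigma x_{J'}+\sigma'x_{J''},\ -y_J+\sigma y_{J'}+\sigma'y_{J''})$$
has zero matrix. Its tensor, averaged over the signs, is $\tau_{J'}+\tau_{J''}-\tau_J$. For $J=\{o\}$, the pairs $(xo+\sigma x_J,\ yo-\sigma y_J)$ have zero matrices. Since $[xo,yo]=[x,y]$, their averaged tensor is $[x,y]-\tau_J$.

Apply Lemma 5 to all these pairs in succession. In the final extension, the averaged tensor belonging to $J$ has projective norm at most $c(\#J)^{1/2}$, with $c$ absolute. The sum of these tensors over the tree telescopes to $n^2[x,y]$. The tree has $n^22^{-k}$ sets of cardinality $2^k$, so $\|[x,y]\|_\wedge\le c\sum_k2^{-k/2}\le4c$. q.e.d.

**THEOREM 3.** *There is a separable Banach space $X$ with property* (S) *which contains $\ell_1$ isometrically.*

PROOF OF THEOREM 3. For a tensor $\tau$, put $\gamma(\tau)=\inf\{\|x\|\|y\|:\tau=[x,y]\}$. This quantity dominates the injective norm. It is a norm, as one sees by concatenating representations with $\|x\|=\|y\|$. We regard $\beta$ as a linear functional on tensors, so that $\beta([x,y])=\operatorname{tr}\mu(x,y)$.

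Starting from $V_0=W_0=\{0\}$, we define successive extensions $(V_k,W_k,\beta)$. Each passage from $k$ to $k+1$ has three parts.

First, the set $\{\tau\in V_k\otimes W_k:\beta(\tau)=0,\ \gamma(\tau)<1\}$ is bounded in a finite-dimensional space. So it contains a finite 1-net for the projective norm. Apply Lemma 6 to each element of the net. In the resulting extension, every element of the set has projective norm at most $c_3=c_2+1$.

Second, adjoin to the first space a one-dimensional $\ell_1$-summand, with unit vector $e_k$, on which $\beta$ vanishes. Call the result $V_{k+1}$.

Third, choose finitely many norm-one functionals on $V_{k+1}$ whose maximum at each $v$ is at least $\|v\|/2$. For each of them, adjoin to the second space a one-dimensional $\ell_1$-summand, with unit vector $w$, and let $\beta(\cdot,w)$ be that functional. Call the result $W_{k+1}$. By Lemma 4(i) we again have a system.

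Let $V=\bigcup V_k$ and $W=\bigcup W_k$, and let $X$ be the completion of $V$. It is separable, and the $e_k$ span $\ell_1$ isometrically. The form $\beta$ extends to $X\times W$ with norm at most 1, and
$$\sup_{\|w\|\le1}\beta(v,w)\ge\tfrac12\|v\|\qquad(v\in X).$$
Every representation of a tensor in $V\otimes W$ occurs at a finite stage. Hence $\|\tau\|_\wedge\le c_3\gamma(\tau)$ whenever $\tau\in V\otimes W$ and $\beta(\tau)=0$.

Let $L$ be a bounded operator on $X$, and define a linear functional on $V\otimes W$ by $s(v\otimes w)=\beta(Lv,w)$. On the kernel of $\beta$ we have $|s|\le c_3\|L\|\gamma$. By the Hahn–Banach theorem, some functional $s'$ agrees with $s$ on this kernel and satisfies the same bound everywhere. Then $s-s'=\lambda\beta$ for a scalar $\lambda$.

Put $R=L-\lambda I$. For $v_i\in V$ and $w_i\in W$, the bound on $s'$ gives
$$\sum_i\beta(Rv_i,w_i)\le c_3\|L\|\Big(\sum\|w_i\|^2\Big)^{1/2}\sup\Big\{\Big\|\sum t_iv_i\Big\|:\sum t_i^2\le1\Big\}.$$
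Choose $w_i$ with $\|w_i\|\le\|Rv_i\|$ and $\beta(Rv_i,w_i)\ge\frac13\|Rv_i\|^2$. Since $V$ is dense in $X$, it follows that $\pi_2(R)\le3c_3\|L\|$. q.e.d.

REMARK. The space $X$ is an inductive limit of finite-dimensional spaces under embeddings $V\subset V_u$ with $\|u\|\le1/\Lambda<1$. Bourgain and Pisier [2] proved that every such limit has the Schur property. Thus all weakly compact subsets of $X$ are norm compact, and $X$ has no infinite-dimensional reflexive subspace.

REMARK. Theorem 2 gives a fixed point in *each* nonempty invariant bounded closed convex subset. For a bounded separable closed convex set with this property, Bruck [5, Theorem 1] proved that the common fixed points of any commuting family of nonexpansive self-mappings form a nonempty nonexpansive retract. This conclusion therefore holds, in every equivalent norm on the space of Theorem 3, for every bounded closed convex set with nonempty interior.
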